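\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exact Khintchine constants under $k$-wise independence]{On the exact Khintchine constant for high moments of many $k$-wise independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best constant $C(N,p,k)$ in the upper Khintchine inequality for $N$ Rademacher variables which are only $k$-wise independent. Pass and Spektor found it for $k=2,3$ and $N$ even. For every $k\geq2$, we find its exact value when $p\geq4\lfloor k/2\rfloor$ and $N$ exceeds a threshold depending only on $k$. We also describe the cases of equality; in all of them the coefficients have equal moduli. The range of $p$ is optimal: for each $p$ strictly between $2\lfloor k/2\rfloor$ and $4\lfloor k/2\rfloor$, the same formula holds on one set of $N$ of positive lower density and fails on another. For $k=2,3$ we find the constant for all odd $N\geq5$ and all $p\geq2$.

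\medskip
\noindent 2020 Classification: 46B06, 60E15

\noindent Keywords: Khintchine inequality, $k$-wise independence, best constants, discrete moment problem.
\end{abstract}

\maketitle

\section{Introduction}

Khintchine's inequality compares the moments of a sum of real numbers with random signs. A Rademacher variable takes the values $1$ and $-1$ with equal probability. If $\bar\eps_1,\dots,\bar\eps_N$ are independent Rademacher variables, the upper inequality reads
\[
\Big(\EE\Big|\sum_{i=1}^Na_i\bar\eps_i\Big|^p\Big)^{1/p}\leq C(p)\|a\|_2,\qquad a\in\R^N.
\]
For $p\geq2$, the best constant valid for all $N$ is the $L_p$ norm of a standard Gaussian variable \cite{H}. For fixed $N$ and $p\geq3$, equal coefficients are extremal \cite{E,K}. This paper is about the corresponding extremal problem under limited independence.

\begin{definition}
A \emph{Rademacher vector} is a random vector $\eps=(\eps_1,\dots,\eps_N)$ whose coordinates are Rademacher variables. It is \emph{$k$-wise independent} if every $k$ of its coordinates are mutually independent.
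\end{definition}

Write $a\cdot\eps=\sum a_i\eps_i$. Following Pass and Spektor \cite{PS}, we set
\[
C(N,p,k)=\max\big\{(\EE|a\cdot\eps|^p)^{1/p}:\ \|a\|_2=1,\ \eps\text{ is $k$-wise independent}\big\}.
\]
The maximum exists by compactness, and by changing signs we may restrict it to $a\geq0$. Throughout, $k\geq2$ and $m=\lfloor k/2\rfloor$. Multiplying a $2m$-wise independent vector by a single independent sign makes it $(2m+1)$-wise independent, so $C(N,p,2m)=C(N,p,2m+1)$.

It is shown in \cite{PS} that
\begin{equation}\label{old}
C(N,p,k)^p\leq(2m-1)!!\,N^{p/2-m},\qquad p\geq2m.
\end{equation}
The main theorem there is that equality holds when $m=1$ and $N$ is even. The case $k\geq4$ is left open, and odd $N$ is not treated. The order of growth in \eqref{old} is in fact correct, as a consequence of known results. Indeed, a $2m$-wise independent vector can equal $(1,\dots,1)$ with probability of order $N^{-m}$; see Benjamini, Gurel-Gurevich and Peled \cite{BGP} and Peled, Yadin and Yehudayoff \cite{PYY}. Exact expressions for the largest such probability are studied by Berend, Ernst, Kontorovich and Kumar \cite{BEKK}.

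These works treat that probability by reducing to the law of $\eps_1+\dots+\eps_N$, that is, to a one-dimensional discrete moment problem \cite{KN,Pr}. No such reduction is available for unequal coefficients. Two questions therefore remain.
\begin{enumerate}
\item[1.] Are equal coefficients extremal?
\item[2.] What is the exact value of $C(N,p,k)$?
\end{enumerate}

To describe our answers, let $\nu_N$ be the symmetric law on $\{-N,-N+2,\dots,N\}$ which has the same first $2m$ moments as $\sum\bar\eps_i$ and, subject to this, the largest mass at $\pm N$. For large $N$ we construct it in Section 2. It has at most $2m+2$ atoms, and those other than $\pm N$ lie next to the zeros of the $m$-th Hermite polynomial, scaled by $\sqrt N$. Put
\[
\Lambda_N(p)=N^{-p/2}\int|x|^p\,d\nu_N(x).
\]
Our main result, Theorem \ref{main}, is that
\begin{equation}\label{formula}
C(N,p,k)^p=\Lambda_N(p)
\end{equation}
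for all $p\geq4m$ and $N\geq N_0(m)$. Only coefficients of equal modulus are then extremal. The exponent $4m$ cannot be lowered. For fixed $p\in(2m,4m)$, we show that if $N$ is large and the scaled Hermite zeros are close to even integers, then \eqref{formula} holds when $N$ is even and fails when $N$ is odd. For $k=4,5$, a closed form of \eqref{formula} is given in Remark \ref{four}.

Section 2 contains a general estimate, which forces extremal coefficients to be nearly equal. It also shows that $C(N,p,k)^p\sim m!\,N^{p/2-m}$ for every fixed $p>2m$. In Section 3 we settle $k=2,3$ for all odd $N\geq5$ and all $p\geq2$. The main theorem is proved in Section 4.

The use of polynomial majorants, and the shape of the support of $\nu_N$, come from the classical theory of moment problems; see \cite{KN,Pr} and, in the present setting, \cite{BGP,PYY}. What is new here is the optimization over the coefficients.

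\section{An asymptotically sharp estimate on $C(N,p,k)$}

In this section $m$ is fixed, $N$ is large and $\eps$ is $2m$-wise independent. A polynomial of degree at most $2m$ thus has the same expectation at $\eps$ as at $\bar\eps$. We write $\one=(1,\dots,1)$, $\ee=\one/\sqrt N$ and $s=\one\cdot\eps$. The letters $c,C$ without arguments denote positive constants which may change from line to line and do not depend on $N$, $a$ or $\eps$.

Let $g$ be a standard Gaussian variable, and let $H$ be the monic Hermite polynomial of degree $m$ associated with $g$. Its zeros are $h_1<\dots<h_m$. The Gauss weights $\omega_j>0$ satisfy $\sum\omega_jP(h_j)=\EE P(g)$ for $\deg P\leq2m-1$. We use the standard identities \cite{Sz}
\begin{equation}\label{hermite}
\EE H(g)^2=m!,\qquad\omega_jH'(h_j)^2=m!,\qquad\sum_jh_j^2=m(m-1).
\end{equation}

\begin{lemma}\label{moments}
Let $P$ be a polynomial of degree at most $2m$ with coefficients in $[-1,1]$. Let $\|a\|_2=1$ and $d=\|a-\ee\|_2^2$. Then, with $C$ depending only on $m$,
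\[
|\EE P(a\cdot\eps)-\EE P(g)|\leq C\|a\|_\infty^2,\qquad
|\EE P(a\cdot\eps)-\EE P(\ee\cdot\eps)|\leq C(d/N+d^2).
\]
Moreover, $\EE P(\ee\cdot\eps)$ is a polynomial in $1/N$.
\end{lemma}

\begin{proof}
Expressing moments through cumulants, we see that $\EE P(a\cdot\bar\eps)$ is a fixed polynomial in the sums $\sigma_r=\sum a_i^{2r}$, $2\leq r\leq m$, with constant term $\EE P(g)$. We have $\sigma_r\leq\|a\|_\infty^2$, and $\sigma_r=N^{1-r}$ when $a=\ee$. Since $\sum(a_i^2-1/N)=0$, Taylor's formula for $y^r$ at $1/N$ gives
\[
|\sigma_r-N^{1-r}|\leq C\sum(a_i^2-1/N)^2\leq Cd\,(8/N+2d).\qedhere
\]
\end{proof}

Fix $p>2m$ and put $\gamma=p/2-m$. Let $W$ be the polynomial of degree at most $2m-1$ which agrees with $|t|^p$ to first order at each $h_j$. It is even, so its degree is at most $2m-2$. Then
\[
|t|^p=W(t)+\kappa(t)H(t)^2,
\]
where $\kappa$ is even and continuous. As $t\to\infty$, we have $\kappa(t)=t^{2\gamma}(1+O(t^{-2}))$ and $\kappa'(t)\sim2\gamma t^{2\gamma-1}$. Define
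\[
U_N=\EE W(\ee\cdot\bar\eps)+\kappa(\sqrt N)\,\EE H(\ee\cdot\bar\eps)^2.
\]
By Lemma \ref{moments},
\begin{equation}\label{UN}
U_N=m!\,N^\gamma+O(N^{\gamma-1}+1),\qquad U_N-U_{N-1}=(\gamma+o(1))\,m!\,N^{\gamma-1}.
\end{equation}

\begin{proposition}\label{upper}
For fixed $p>2m$ there is $c>0$ such that, for all large $N$, all unit vectors $a\geq0$ and all $2m$-wise independent $\eps$,
\[
\EE|a\cdot\eps|^p\leq U_N-cN^\gamma\|a-\ee\|_2^2.
\]
\end{proposition}

\begin{proof}
For large $L$, the maximum of $\kappa$ on $[-L,L]$ is $\kappa(L)$. If also $L\geq\|a\|_1$, it follows that
\begin{equation}\label{majorant}
\EE|a\cdot\eps|^p\leq\EE W(a\cdot\eps)+\kappa(L)\,\EE H(a\cdot\eps)^2.
\end{equation}
Let $d=\|a-\ee\|_2^2$, so that $\|a\|_1=\sqrt N(1-d/2)$. If $d\leq1$, we take $L=\|a\|_1$. By Lemma \ref{moments}, the right side of \eqref{majorant} is then at most
\[
U_N-cN^\gamma d+CN^\gamma(d/N+d^2).
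\]
This proves the claim for $d\leq d_0$, where $d_0>0$ is a small constant.

Suppose $d>d_0$, and fix a small $\theta>0$. Replace by zero the coefficients larger than $\theta$; this changes the sum by at most $1/\theta$. Then restore the Euclidean norm to $1$ by appending $\lceil\theta^{-2}\rceil$ new independent signs, with equal coefficients at most $\theta$. By Jensen's inequality, this second step does not decrease the $p$-th moment. Apply \eqref{majorant} to the new sum, with $L=\sqrt N(1-d_0/2)+O(1/\theta)$, and use Lemma \ref{moments}. Uniformly in $a$ and $\eps$, we get
\[
N^{-\gamma}\EE|a\cdot\eps|^p\leq(m!+C\theta^2)(1-d_0/2)^{2\gamma}+o(1).
\]
For small $\theta$ the main term is less than $m!$. As $d\leq2$ and $U_N\sim m!\,N^\gamma$, the claim follows.
\end{proof}

We turn to the law $\nu_N$. For $x\in\R$, let $x^-\leq x\leq x^+$ be the nearest points of the lattice $N+2\Z$; they coincide if $x$ is in the lattice. Let $\rho_x$ be the law on $\{x^-,x^+\}$ with mean $x$. Its variance is $1-\dist(x,N+1+2\Z)^2$. Set
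\[
\Gamma_N=\sum_{j=1}^m\big(1-\dist(\sqrt Nh_j,\,N+1+2\Z)^2\big).
\]

\begin{proposition}\label{lower}
For large $N$ there is a symmetric probability measure
\[
\nu_N=\sum_{j=1}^mw_j\rho_{x_j}+\frac{\pi_N}2(\delta_{-N}+\delta_N)
\]
with the same first $2m+1$ moments as $\one\cdot\bar\eps$, where $x_{m+1-j}=-x_j$ and
\[
x_j=\sqrt Nh_j+O(N^{-1/2}),\quad w_j=\omega_j+O(1/N),\quad\pi_N=m!\,N^{-m}(1+O(1/N)).
\]
It is the law of $s$ under an exchangeable, $(2m+1)$-wise independent law $P_N$. For fixed $p>2m$,
\begin{equation}\label{gap}
U_N-\Lambda_N(p)=(\Gamma_N+o(1))\,m!\,N^{\gamma-1}.
\end{equation}
Consequently, $C(N,p,k)^p=m!\,N^\gamma+O(N^{\gamma-1}+1)$.
\end{proposition}

\begin{proof}
Write $x_j=\sqrt Nt_j$, $\pi_N=\theta N^{-m}$ and $u=(w,t,\theta)$. Put
\[
\Phi_l(u)=\sum_jw_jt_j^l+\theta\,1_{\{l=2m\}},\qquad0\leq l\leq2m.
\]
At $u_0=(\omega,h,m!)$ we have $\Phi_l(u_0)=\EE g^l$. For $l=2m$, this follows by applying Gauss quadrature to $t^{2m}-H(t)^2$. The derivative of $\Phi$ at $u_0$ is invertible, since its determinant is a nonzero multiple of a confluent Vandermonde determinant.

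Restrict $\Phi$ to the $(m+1)$-dimensional space where $w_{m+1-j}=w_j$ and $t_{m+1-j}=-t_j$. There the odd components vanish, so the $m+1$ even components form a local diffeomorphism at $u_0$. After scaling by $\sqrt N$, the moment equations take the form $\Phi(u)=\Phi(u_0)+E_N(u)$, where $E_N$ is continuous and uniformly $O(1/N)$ near $u_0$. Brouwer's theorem, applied to $u\mapsto\Phi^{-1}(\Phi(u_0)+E_N(u))$, gives a solution within $O(1/N)$ of $u_0$.

To define $P_N$, draw $s$ from $\nu_N$ and then draw $\eps$ uniformly among the sign vectors with sum $s$. Given $s$, the expectation of a product of $l$ distinct coordinates is a polynomial in $s$ of degree at most $l$. For $1\leq l\leq2m+1$, such a product therefore has mean zero, as it does for $\bar\eps$. Hence $P_N$ is $(2m+1)$-wise independent.

Finally,
\[
U_N-\Lambda_N(p)=\int\big(\kappa(\sqrt N)-\kappa(x/\sqrt N)\big)H(x/\sqrt N)^2\,d\nu_N(x).
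\]
The atoms $\pm N$ contribute nothing. At $x=x_j^\pm$, the first factor is $(1+o(1))N^\gamma$ and the second is $H'(h_j)^2(x-x_j)^2/N+O(N^{-3/2})$. Now \eqref{hermite} gives \eqref{gap}. The last assertion follows from $\Lambda_N(p)\leq C(N,p,k)^p\leq U_N$.
\end{proof}

We call the $2m$ numbers $x_j^\pm$, counted with multiplicity, the \emph{nodes}. The polynomial
\[
q(x)=\prod_{z\text{ a node}}\frac{x-z}{N-z}
\]
is even and is nonnegative on $N+2\Z$. For every $2m$-wise independent $\eps$,
\begin{equation}\label{q}
\PP(|s|=N)\leq\EE q(s)=\int q\,d\nu_N=\pi_N.
\end{equation}
Equality holds exactly when $s$ is almost surely a node or $\pm N$. In that case $s^2$ lies in a given set of at most $m+1$ points, so its first $m$ moments determine its law. This shows that $\nu_N$ is unique and is the law described in the introduction.

\section{Pairwise independence: the value of $C(N,p,2)$ for odd $N$}

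For even $N$, the extremal vector of \cite{PS} has $|s|=N$ with probability $1/N$, and $s=0$ otherwise. For odd $N$, one can add a coordinate to the vector of length $N-1$, or delete one from the vector of length $N+1$. For $N\geq5$, the better of the two is optimal.

\begin{theorem}\label{odd}
Let $N\geq5$ be odd. For all $p\geq2$,
\begin{equation}\label{oddformula}
C(N,p,2)^p=C(N,p,3)^p=\max\Big\{(N-1)^{p/2-1},\ \frac{N^{p/2}+N^{1-p/2}}{N+1}\Big\}.
\end{equation}
There is $p_N\in(4-\frac{2.2}{N-1},4)$ such that the maximum is the first term for $p\leq p_N$ and the second for $p\geq p_N$. For $p>p_N$, every extremal pair has $|a_i|=N^{-1/2}$ for all $i$ and $\PP(\eps=\pm\sgn a)=1/(N+1)$.
\end{theorem}

\begin{proof}
The two constructions above, with $N-1$ and $N$ equal nonzero coefficients respectively, give the two terms in \eqref{oddformula}. It remains to prove the upper bound. Put $n=N-1$ and $S=a\cdot\eps$, where $a\geq0$ is a unit vector.

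\smallskip
\emph{Step 1: the exponent $p_N$.} The two terms agree at $p=2r+2$ when
\[
\phi(r):=(N/n)^r(1+N^{-2r-1})=1+1/N.
\]
We claim that this equation has a root with
\begin{equation}\label{r}
1-\frac{1.1}n<r<1-\frac1{2N},\qquad\text{and with }r<\frac34\text{ if }n=4.
\end{equation}
For $n=4$ we have $\phi(0.725)<1.199$ and $\phi(0.75)>1.203$. Let $n\geq6$. As $\log(N/n)>1/(n+\frac12)$, we have $\log\phi(1-\frac1{2N})>1/N>\log(1+1/N)$. At $r=1-1.1/n$, using $N^{2.2/n}\leq7^{11/30}<2.1$, we have
\[
\log\frac{\phi(r)}{1+1/N}\leq\frac1{n(n+2)}-\frac{1.1}{n(n+\frac12)}+\frac{2.1}{N^3}
\leq\frac{0.4-0.1n}{n(n+\frac12)(n+2)}<0.
\]
This proves the claim. Fix such a root $r$, and let $p_N=2r+2\in(3,4)$.

It suffices to prove that, for all $a$ and $\eps$,
\begin{equation}\label{goal}
\EE|S|^{p_N}\leq n^r.
\end{equation}
Indeed, since $\EE S^2=1$, H\"older's inequality then gives $\EE|S|^p\leq n^{p/2-1}$ for $2\leq p\leq p_N$. For $p>p_N$, choose $c_0,c_1,c_2$ so that $c_0+c_1x^2+c_2x^{p_N}-x^p$ has a double zero at $N^{-1/2}$ and a zero at $N^{1/2}$. Descartes' rule of signs for real exponents shows that this is possible, that $c_0,c_2>0$, and that the function is positive elsewhere on $[0,N^{1/2}]$. Hence $\EE|S|^p\leq c_0+c_1+c_2n^r$. The second construction attains this bound. Equality forces $|S|\in\{N^{-1/2},N^{1/2}\}$, and so $\PP(|S|=\sqrt N)=1/(N+1)$. This gives the last assertion of the theorem.

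From now on $p=p_N$, and $(a,\eps)$ is extremal. Let $A=\|a\|_1^2$. If $A\leq n$, then $\EE|S|^p\leq A^r\EE S^2\leq n^r$. Otherwise $A=(n+t)^2/(n+t^2)$ for a unique $t\in(0,1]$.

\smallskip
\emph{Step 2: the case $t\leq1/3$.} Put $z=(\one-\sqrt{n+t^2}\,a)/(1-t)$ and $u=\one-z$. Then $\sum z_i=\|z\|_2=1$. It follows that $u\geq0$, $u\perp z$ and $\sum u_i=\|u\|_2^2=n$. The variables $U=u\cdot\eps$ and $Z=z\cdot\eps$ therefore satisfy
\[
U+Z=s,\qquad U+tZ=\sqrt{n+t^2}\,S,\qquad|U|\leq n,\qquad U^2/n+Z^2\leq N,
\]
the last by Bessel's inequality. We claim that
\begin{equation}\label{UZ}
U^3(2s-U)=U^2(s^2-Z^2)\leq n^2(s^2-1)+\tfrac1{12}U^2(n^2-U^2).
\end{equation}
Since $s$ is odd, this is clear if $|Z|\geq1$. Suppose $|Z|<1$ and, by symmetry, $U\geq0$. Then $1\leq s\leq n-1$ and $U<s+1$. If $s\geq3$, the left side increases with $U$ on $[0,s+1]$, so it is at most $(s+1)^2(s^2-1)$. If $s=1$, it is at most $U^2$, and $n^2-U^2\geq12$. This proves \eqref{UZ}.

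Let $D=n^3-\EE U^4\geq0$. Taking expectations in \eqref{UZ} gives $2\EE U^3Z\leq\frac{13}{12}D$. From $Z^2\leq N-U^2/n$ we get $\EE U^2Z^2\leq n+D/n$ and $\EE Z^4\leq N$. Using $2UZ^3\leq U^2Z^2+Z^4$, we obtain
\[
\EE(U+tZ)^4\leq n^3-D+\tfrac{13}6tD+(6t^2+2t^3)(n+D/n)+(2t^3+t^4)N.
\]
The coefficient of $D$ is at most $-1+\frac{13}{18}+\frac5{27}<0$. The other terms total at most
\[
n^3+t^2\big(\tfrac{22}3n+\tfrac79\big)+nt^4\leq n(n+t^2)^2.
\]
So $\EE S^4\leq n$, and \eqref{goal} follows by H\"older's inequality.

\smallskip
\emph{Step 3: the case $t>1/3$.} Now $\delta:=N-A=n(1-t)^2/(n+t^2)\leq4/9$. As $a$ is extremal, the Lagrange condition gives $\EE|S|^{p-2}S\eps_i=a_i\EE|S|^p$. Put $X=\sqrt A\,S$. Summing over $i$ yields $\EE|X|^{p-2}Xs=\EE|X|^p$. Thus $\EE\psi(X,s)=\EE|X|^p-A$, where
\[
\psi(x,s)=2r|x|^{2r}xs-(2r-1)|x|^{2r+2}-x^2.
\]
In Step 4 we prove that, at every sign vector,
\begin{equation}\label{psi}
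\psi(X,s)\leq\beta(s^2-1),\qquad\beta=\frac{\psi(A,N)}{N^2-1}.
\end{equation}
Taking expectations and dividing by $A^{r+1}$, we get
\[
(N+1)\EE|S|^p\leq\Psi(\delta):=A^r(A+2r\delta)+A^{-r}(1+\delta),\qquad A=N-\delta.
\]
For $0\leq\delta\leq4/9$,
\[
A^r\Psi'(\delta)=1+\frac{r(1+\delta)}A-(1-r)A^{2r}-2r^2\delta A^{2r-1}\leq\frac43-(1-r)A^{2r}.
\]
The expression $(1-r)A^{2r}$ is log-concave in $r$. It exceeds $2$ at $r=\frac12$, and it is at least $\frac n2N^{-1/N}>\frac43$ at $r=1-\frac1{2N}$. By \eqref{r}, $\Psi$ is decreasing. Since $\Psi(0)=(N+1)n^r$, we obtain \eqref{goal}.

\smallskip
\emph{Step 4: proof of \eqref{psi}.} Put $b=1+r/n-n^{-2r}$. Since $r>0.725$, we have $1\leq b\leq5/4$. We first show that $\beta\geq bn^{2r}$. On $[1,N]$,
\[
\partial_x\psi(x,N)=2r(2r+1)x^{2r}(N-x)+2x^{2r+1}-2x\geq0,
\]
so for this purpose we may take $\delta=4/9$ and $A=n+5/9$. Then $A^2\leq N^2-1$, and by \eqref{r},
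\[
A(A+2r\delta)=N^2-\delta^2-2(1-r)\delta A\geq N^2-\tfrac43.
\]
By Bernoulli's inequality and $r(n+2)\geq4$, it follows that
\[
\beta+1\geq n^{2r}\Big(1+\frac{10r}{9n}\Big)\Big(1-\frac1{3n(n+2)}\Big)\geq n^{2r}\Big(1+\frac rn\Big)=bn^{2r}+1.
\]

Next, we show that
\begin{equation}\label{line}
\psi(n,y)\leq bn^{2r}(y^2-1)\qquad\text{for all }y\in\R.
\end{equation}
The discriminant condition for this quadratic inequality is $n^2(b-r)^2\leq b(rn-b)$. As $1\leq b\leq rn-1$, the right side is at least $rn-1>n-2.1$. The positive number $n(b-r)=n(1-r)+r-n^{1-2r}$ is less than $1.35$ if $n=4$, and less than $2.1-1/n$ if $n\geq6$. In both cases its square is less than $n-2.1$, which proves \eqref{line}.

Now fix a sign vector; by symmetry, assume $X\geq0$. If $|s|=N$, then $(X,s)=(A,N)$ and \eqref{psi} is an equality. If $s<0$, then $\psi(X,s)\leq0$. If $s=1$, then by convexity of $y^{2r}$,
\[
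\psi(X,1)=X^2\big(X^{2r}+2rX^{2r-1}(1-X)-1\big)\leq0.
\]
We are left with $3\leq s<N$ and $\psi(X,s)>0$. With $a_*=\min a_i$, the Cauchy--Schwarz inequality gives
\[
X\leq\|a\|_1(\|a\|_1-2a_*)\leq(\|a\|_1-a_*)^2\leq n.
\]
Let $\lambda=n/X\geq1$. Since $p\geq3$ and $s\geq3$, \eqref{line} gives
\[
\lambda^3\psi(X,s)\leq\psi(n,\lambda s)\leq\beta(\lambda^2s^2-1)\leq\lambda^3\beta(s^2-1).\qedhere
\]
\end{proof}

\section{$k$-wise independence: the exact value of $C(N,p,k)$ for large $N$}

The next theorem answers both questions of the introduction for $p\geq4m$ and large $N$. It also shows that the answer to the first question changes below $4m$.

\begin{theorem}\label{main}
Let $k\geq2$ and $m=\lfloor k/2\rfloor$.
\begin{enumerate}
\item[(a)] There is $N_0=N_0(m)$ such that, for all $N\geq N_0$ and all $p\geq4m$,
\[
C(N,p,k)=\Lambda_N(p)^{1/p}.
\]
The constant is attained by $a=\ee$ and the law $P_N$.
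\item[(b)] Let $2m<p<4m$. There are $\theta>0$ and $N_1$, depending on $m$ and $p$, with the following property. Suppose that $N\geq N_1$ and
\begin{equation}\label{near}
\dist(\sqrt Nh_j,2\Z)\leq\theta\qquad\text{for }j=1,\dots,m.
\end{equation}
If $N$ is even, then $C(N,p,k)^p=\Lambda_N(p)$. If $N$ is odd, then $C(N,p,k)^p>\Lambda_N(p)$, and $\ee$ is not extremal. The even and the odd solutions of \eqref{near} each have positive lower density.
\end{enumerate}
\end{theorem}

Section 2 will place an extremal $a$ within distance $O(N^{-1/2})$ of $\ee$. This still allows a bounded number of coefficients to vanish, and such vectors do compete with $\ee$. The following lemma treats this neighbourhood. The idea is to majorize $|a\cdot\eps|^p$ using an average of the polynomials $q(\xi\cdot\eps)$, where the sign vector $\xi$ is random on the coordinates at which $a$ is small. It is convenient to rescale so that $\|a\|_2^2=N$.

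\begin{lemma}\label{local}
Let $m\geq2$, $a\geq0$, $\|a\|_2^2=N$ and $v=\|a-\one\|_2^2$. Assume one of the following:
\begin{enumerate}
\item[(A)] $p\geq4m$, $v\leq K$, and $N$ is large in terms of $m$ and $K$;
\item[(B)] $2m<p<4m$, $\sqrt v\leq\frac12(1-2m/p)$, and $N$ is large in terms of $m$ and $p$.
\end{enumerate}
Then $\EE|a\cdot\eps|^p\leq\int|x|^p\,d\nu_N$ for every $2m$-wise independent $\eps$. Equality holds if and only if $a=\one$ and $\PP(|s|=N)=\pi_N$.
\end{lemma}

\begin{proof}
In case (B), set $K=1$. Let
\[
p_0=\min(p,4m),\qquad\eta=N^{-p_0/2},\qquad\zeta=\eta N^m.
\]
Put $\lambda=N^{-2}$ in case (A), and $\lambda=N^{-1}$ in case (B). Since $m\geq2$, in both cases
\begin{equation}\label{scales}
\zeta=o(1),\qquad\zeta/N=o(\lambda).
\end{equation}
All constants and error terms below depend only on $m$, $K$ and $p_0$. In particular, in case (A) they are uniform in $p$. Write $S=a\cdot\eps$ and $B=S-s$. Then
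\[
|S|\leq N,\qquad|B|\leq\sqrt{KN},\qquad\EE B^2=v,\qquad\sum(a_i-1)=-v/2.
\]

\smallskip
\emph{Step 1: interpolation.} Let $R$ be the polynomial of degree at most $2m-1$ which interpolates $|x/N|^p$ at the nodes, with multiplicity. Put $F(x)=|x/N|^p-R(x)$, and let $G$ interpolate $F'$ in the same way. By symmetry, $R$ is even and $G$ is odd. Since $F$ vanishes at the nodes,
\begin{equation}\label{value}
\int|x/N|^p\,d\nu_N=\EE R(s)+\pi_NF(N).
\end{equation}

In the variable $t=x/\sqrt N$, the nodes form $m$ pairs converging to the distinct points $h_j$. Express the interpolation conditions by one value and one first divided difference for each pair. Their matrix then converges to an invertible confluent Vandermonde matrix. So, on a fixed large interval, the coefficients of the interpolant are bounded by a constant times the $C^2$ norm of the function. The remainder vanishes at both nodes of each pair. Using the pair nearest to $t$, we see that it is bounded by a constant times that norm times $\prod_z|t-z/\sqrt N|$. This product is at most $N^m|q(x)|$.

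The function $N^{-p/2}|t|^p$ has $C^3$ norm $O(\eta)$ on any fixed interval, uniformly in $p\geq p_0$. Hence $R(\sqrt Nt)$ and $\sqrt NG(\sqrt Nt)$ have coefficients $O(\eta)$, and degrees at most $2m-2$ and $2m-1$. In particular,
\begin{equation}\label{global}
|R|+|R'|+|G|\leq C\zeta/N\quad\text{on }[-N,N],\qquad F(N)=1+o(1/N).
\end{equation}
Moreover, for $|x|=O(\sqrt N)$,
\begin{equation}\label{bulk}
|F(x)|+\sqrt N\,|F'(x)-G(x)|\leq C\zeta|q(x)|,\qquad|F''(x)|\leq C\eta/N.
\end{equation}

\smallskip
\emph{Step 2: the majorant.} Let $\xi_1,\dots,\xi_N$ be independent signs with means $\min(1,2a_i)$, and put
\[
\bar q(\eps)=\EE_\xi\,q(\xi\cdot\eps).
\]
Only the coordinates in $I=\{i:a_i<1/2\}$ are random, and $|I|\leq4K$. As $q\geq0$ on the lattice, $\bar q\geq2^{-|I|}q(s)\geq0$. For fixed $\xi$ the vector $(\xi_i\eps_i)$ is $2m$-wise independent, so $\EE\bar q=\pi_N$ by \eqref{q}. We will show that, for some $c_0\in(0,1]$ and every sign vector $\eps$,
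\begin{equation}\label{key}
F(S)-G(s)B\leq F(N)(1-c_0\lambda v)\,\bar q(\eps)+C\eta B^2/N.
\end{equation}
We will also show that, for $v=0$, the inequality is strict unless $s$ is a node or $\pm N$.

These facts imply the lemma. Since $G(s)\eps_i$ has degree at most $2m$, its mean does not depend on $i$ and equals $\EE[sG(s)]/N=O(\eta/N)$. Hence $\EE G(s)B=O(\eta v/N)$. Lemma \ref{moments} gives $\EE R(S)=\EE R(s)+O(\eta v/N)$. Taking expectations in \eqref{key} and using \eqref{value}, we find
\[
\EE|S/N|^p\leq\int|x/N|^p\,d\nu_N-v\big(c_0\lambda\pi_NF(N)-C\eta/N\big).
\]
The bracket is positive by \eqref{scales}, because $\pi_N\sim m!\,N^{-m}$. The case of equality follows from the strictness assertion and the discussion after \eqref{q}.

Both sides of \eqref{key} are even in $\eps$, so we assume $s\geq0$. Write $s=N-2\ell$, where $\ell$ is the number of negative coordinates. Let $T=2\max|h_j|+1$.

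\smallskip
\emph{Step 3: the range $s\leq T\sqrt N$.} By Taylor's formula and \eqref{bulk},
\[
F(S)-G(s)B\leq C\zeta q(s)+C\eta B^2/N\leq\tfrac12\bar q+C\eta B^2/N.
\]
This gives \eqref{key}, strictly if $q(s)>0$.

\smallskip
\emph{Step 4: the range $s>T\sqrt N$, $\ell\geq\ell_0$.} Here $\ell_0\geq1$ is a constant to be chosen. We have $|B|\leq v/2+2\sqrt{v\ell}\leq C\sqrt\ell$. Put $u=s/N$ and $\chi=\sqrt\ell/s+N/s^2$, so that $\chi=O(1)$. Then
\[
|S/N|^p\leq|S/N|^{p_0}\leq u^{p_0}e^{C\chi},\qquad|R(S)|+|G(s)B|\leq C\zeta\chi u^{2m}.
\]
Beyond the largest node, $q$ is increasing and $q(x)\geq(x/N)^{2m}\prod_z(1-z^2/x^2)^{1/2}$. Therefore $\bar q\geq q(s-2|I|)\geq u^{2m}e^{-C\chi}$, and
\[
\frac{F(S)-G(s)B}{\bar q}\leq e^{C\chi}\big(u^{p_0-2m}+C\zeta\chi\big).
\]
If $u$ is below a small constant $u_0$, the right side is at most $1/2$. If $u\geq u_0$, then $\chi\leq C\sqrt\ell/N$, and the right side is at most $1-c\ell/N+C\sqrt\ell/N$. For a suitable $\ell_0$, it is thus always at most $1-(K+1)/N$. By \eqref{global}, this gives \eqref{key} with strict inequality.

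\smallskip
\emph{Step 5: the range $\ell<\ell_0$.} Put $y=N-S=\frac12\|a-\eps\|_2^2$ and $Y=N-\xi\cdot\eps$. Both are nonnegative and bounded. As $a\geq0$, we have $v\leq2y$ and $\ell\leq2y$, so $|B|=|2\ell-y|\leq4y$. By \eqref{scales} and \eqref{global},
\begin{align*}
F(S)-G(s)B&\leq(1-y/N)^{p_0}-R(N)+C\zeta y/N\\
&=F(N)\big((1-y/N)^{p_0}+o(\lambda)y\big).
\end{align*}
In this range $\bar q\leq1$. So \eqref{key}, and its strictness for $v=0$ and $\ell>0$, will follow once we prove
\begin{equation}\label{top}
\Delta:=\bar q-(1-y/N)^{p_0}\geq c\lambda y.
\end{equation}
The nodes satisfy $\sum z=0$ and, by \eqref{hermite}, $\sum z^2=2m(m-1)N+o(N)$. Expanding the product which defines $q$ gives
\begin{equation}\label{expand}
q(N-Y)=1-\frac{2mY}N+\frac{m(2m-1)Y^2-2m(m-1)Y+o(1)Y}{N^2}.
\end{equation}

In case (B), $I$ is empty, $Y=2\ell$ and $y\geq(1-\sqrt v)Y\geq\frac{p+2m}{2p}Y$. Hence
\[
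N\Delta\geq p\Big(1-\frac{4m}{p+2m}\Big)y-O(y/N),
\]
which proves \eqref{top}.

In case (A), consider
\[
D=2y-\EE_\xi Y=\sum_i\big((a_i-\eps_i)^2-1+\eps_i\min(1,2a_i)\big).
\]
The $i$-th summand is $a_i^2$ if $i\in I$, whatever the sign of $\eps_i$. If $i\notin I$, it is $(a_i-1)^2$ when $\eps_i=1$. When $\eps_i=-1$, it is
\[
(a_i+1)^2-2\geq\max\big\{(a_i-1)^2,\ \tfrac19(a_i+1)^2\big\}\geq\tfrac14.
\]
Let $r=|I|$, and let $\one_{I^c}$ be the indicator vector of the complement of $I$. By the triangle inequality,
\begin{equation}\label{D}
D\geq\|a-\one_{I^c}\|_2^2\geq(\sqrt N-\sqrt{N-r})^2\geq\frac{r^2}{4N}.
\end{equation}
In particular $\EE_\xi Y\leq2y$. Since $p_0=4m$, \eqref{expand} yields
\[
N^2\Delta=2mND+m(2m-1)\EE_\xi Y^2-2m(m-1)\EE_\xi Y-2m(4m-1)y^2+o(1)y.
\]
All terms after the first are $O(y)$. If $r=0$, then $D\geq2y/9$, and \eqref{top} follows. It also follows if $D\geq N^{-1/2}$, since $y$ is bounded.

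There remains the case $r\geq1$, $D<N^{-1/2}$. Then $\eps_i=1$ outside $I$, and $a_i\leq N^{-1/4}$ on $I$. Consequently,
\[
\EE_\xi Y=r+o(1),\qquad\EE_\xi Y^2=r^2+r+o(1),\qquad y=r/2+o(1).
\]
Together with \eqref{D}, this gives
\begin{align*}
N^2\Delta&\geq\frac{mr^2}2+m(2m-1)(r^2+r)-2m(m-1)r-\frac{m(4m-1)r^2}2+o(1)\\
&=mr+o(1).
\end{align*}
This proves \eqref{top}, and with it the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $m=1$. Then $h_1=x_1=0$, so \eqref{near} always holds. For even $N$ we have $\Lambda_N(p)=N^{p/2-1}$, and the assertions are \cite[Theorem 3.1]{PS}. For odd $N$, $\Lambda_N(p)$ is the second term in \eqref{oddformula}. It is the largest value possible with $a=\ee$, by convexity of $y^{p/2}$ on $[1,N^2]$. For fixed $p\in(2,4)$ and large $N$, it is strictly smaller than the first term. The assertions now follow from Theorem \ref{odd}.

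Let $m\geq2$, and let $(a,\eps)$ be extremal, with $a\geq0$ and $\|a\|_2=1$. Then $\EE|a\cdot\eps|^p\geq\Lambda_N(p)$. Put $v=N\|a-\ee\|_2^2$.

(a) Since $|a\cdot\eps|\leq\sqrt N$ and $\Lambda_N(p)\geq\pi_NN^{p/2}$, we have
\[
\EE|a\cdot\eps|^{4m}\geq\pi_NN^{2m}=m!\,N^m-O(N^{m-1}).
\]
Proposition \ref{upper} and \eqref{UN}, used with the exponent $4m$, give $v\leq K(m)$. Case (A) of Lemma \ref{local}, applied to $\sqrt Na$, completes the proof.

(b) Let $N$ satisfy \eqref{near}. If $N$ is even, then $\Gamma_N\leq2m\theta$. Proposition \ref{upper} and \eqref{gap} give $v\leq C\theta+o(1)$. For small $\theta$, case (B) of Lemma \ref{local} applies and gives $C(N,p,k)^p=\Lambda_N(p)$.

If $N$ is odd, then $\Gamma_N\geq m(1-\theta^2)$ and $\Gamma_{N-1}\leq2m\theta+o(1)$. By \eqref{UN} and \eqref{gap},
\[
\Lambda_{N-1}(p)-\Lambda_N(p)=m!\,N^{\gamma-1}\big(\Gamma_N-\Gamma_{N-1}-\gamma+o(1)\big).
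\]
Since $\gamma<m$, this is positive for small $\theta$ and large $N$. Appending an independent sign with coefficient zero shows that $C(N,p,k)^p\geq\Lambda_{N-1}(p)>\Lambda_N(p)$. On the other hand, $\ee$ gives at most $\Lambda_N(p)$, by Lemma \ref{local} with $v=0$.

Finally, the function $\tau\mapsto\max_j\dist(\tau h_j,2\Z)$ is Lipschitz and almost periodic in the sense of Bohr, and it vanishes at $0$. So there are $L,L'>0$ such that every interval of length $L$ contains an interval of length $L'$ on which the function is at most $\theta$. Counting the even and the odd $N$ with $\sqrt N$ in these intervals gives the assertion about density.
\end{proof}

The proof also identifies the cases of equality. For $m=1$ and even $N$, they were found in \cite[Proposition 3.2]{PS}.

\begin{proposition}
Assume the hypotheses of Theorem \ref{main}(a), or those of Theorem \ref{main}(b) with $N$ even. A unit vector $a$ and a $k$-wise independent vector $\eps$ attain $C(N,p,k)$ if and only if
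\[
|a_1|=\dots=|a_N|\qquad\text{and}\qquad\PP(\eps=\pm\sgn a)=\pi_N.
\]
If $k$ is odd, then $P_N$ is the only exchangeable law which is extremal for $a=\ee$.
\end{proposition}

\begin{proof}
Changing signs, we may assume $a\geq0$. The conditions are sufficient by the discussion after \eqref{q}. For $m\geq2$ they are necessary by Lemma \ref{local}, which was shown above to apply to every extremal pair. For $m=1$, necessity is contained in Theorem \ref{odd} and \cite[Proposition 3.2]{PS}.

If $k=2m+1$ and $(\ee,\eps)$ is extremal, then $s$ lies in a given set of at most $2m+2$ points and has $2m+1$ prescribed moments. Its law is therefore $\nu_N$. The law of an exchangeable sign vector is determined by the law of its sum.
\end{proof}

\begin{remark}\label{four}
For large $N$, Proposition \ref{lower} leaves at most two candidates for the pair of adjacent lattice points around each $x_j$. The masses of $\nu_N$ then solve a Vandermonde system, and a choice of pairs is correct when the solution is nonnegative.

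For $m=2$ the result is simple. The probability measure $(N^2-x^2)\,d\nu_N/(N^2-N)$ is carried by the nodes and has second moment $N-2$. Let $u\equiv N\pmod2$ satisfy $u\leq\sqrt{N-2}<u+2$. This measure must then give mass
\[
\alpha=\frac{(u+2)^2-N+2}{4(u+1)}
\]
to $\{\pm u\}$ and mass $1-\alpha$ to $\{\pm(u+2)\}$. So for $k=4,5$, $p\geq8$ and $N\geq N_0(2)$,
\[
C(N,p,k)^p=N^{p/2}-\frac{N-1}{N^{p/2-1}}\left(\alpha\,\frac{N^p-u^p}{N^2-u^2}+(1-\alpha)\frac{N^p-(u+2)^p}{N^2-(u+2)^2}\right).
\]
\end{remark}

\begin{remark}
For $k=4,5$ there is also a bound with no largeness assumption. For all $N\geq6$ and $p\geq4$,
\[
C(N,p,k)^p\leq\frac{2N^{p/2}+N(N-1)(1-2/N)^{p/2}}{N^2-N+2},
\]
with equality whenever $N-2$ is a perfect square. To see this, let $V$ equal $N$ with probability $2/(N^2-N+2)$, and $1-2/N$ otherwise. Then $\EE V=1$ and $\EE V^2=3-2/N$. Let $Q$ be the quadratic which interpolates $y^{p/2}$ doubly at $1-2/N$ and simply at $N$. It dominates $y^{p/2}$ on $[0,N]$ and has a positive leading coefficient. For a unit vector $a$ we have $\EE(a\cdot\eps)^4=3-2\sum a_i^4\leq\EE V^2$. Hence
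\[
\EE|a\cdot\eps|^p\leq\EE Q((a\cdot\eps)^2)\leq\EE Q(V)=\EE V^{p/2}.
\]
If $N-2$ is a square, then $\sqrt{NV}$ with an independent random sign takes values in $N+2\Z$. As in Proposition \ref{lower}, it is the sum of a $5$-wise independent vector, which gives equality.
\end{remark}

\begin{remark}
For $m\geq2$ we have not computed $N_0(m)$, and we do not know whether equal coefficients are extremal for every $N$ when $p\geq4m$. For $m\geq2$ and $2m<p<4m$, we obtain the exact constant only for the even $N$ of Theorem \ref{main}(b) and in the cases of the preceding remark. For the other $N$, Section 2 determines it up to a factor $1+O(1/N)$, and its exact value remains open.
\end{remark}

\end{document}
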